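# The Oracle Complexity of Adversarial and Cooperative Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial combinatorial semi-bandits, played by one agent or by a network of stochastically activated agents, when the decision set $\mathcal A\subset\{0,1\}^k$ is accessible only through a linear optimization oracle. Existing algorithms with $\sqrt T$ regret call the oracle at least once per round. We determine the worst-case number of calls needed over the whole horizon, up to logarithmic factors. Our algorithm, Coop-Pool, attains the single-agent minimax regret $\widetilde O(k\sqrt T)$ with $\widetilde O(k^2)$ calls in total. Conversely, $\Omega(k^2)$ calls are necessary even for regret $cT^{2/3}$, where $c$ is a small constant. The exponent $2/3$ is a sharp threshold: for regret $\mathrm{poly}(k)\,T^{2/3}$, the number of calls drops to $\widetilde\Theta(k)$. If actions have at most $m$ non-zero entries, then $\widetilde O(k^2\sqrt{k/m})$ calls per agent give network regret with leading term $\widetilde O\big(Q\sqrt{mT(k\alpha_1/Q+m)}\big)$, where $\alpha_1$ is the independence number and $Q$ the total activation probability. This removes a factor $\sqrt k$ from the bound of Della Vecchia and Cesari.

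## 1 Introduction

In online routing, matching or scheduling, the expensive step of a learning algorithm is usually a call to an offline solver. Della Vecchia and Cesari (2021) studied this cost for a network of agents who face a common adversarial semi-bandit problem. They sought an algorithm with both minimax regret and low computational cost. Their Coop-FTPL has regret of order $Q\sqrt{mkT\log(k)(k\alpha_1/Q+m)}$ and makes order $T^{3/2}$ solver calls in the worst case. They bound the regret from below, but not the number of calls.

We ask how many calls are really needed. For a single agent and the worst decision set in $\{0,1\}^k$, the answer is as follows (Corollary 1). Throughout, tildes hide powers of $\log(kT)$.

| Target regret | Calls over the whole horizon |
|---|---|
| $\widetilde O(k\sqrt T)$, the minimax rate | $\widetilde\Theta(k^2)$ |
| $\widetilde O(\mathrm{poly}(k)\,T^\beta)$ with $1/2\le\beta<2/3$ | $\widetilde\Theta(k^2)$ |
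| $\widetilde O(\mathrm{poly}(k)\,T^\beta)$ with $2/3\le\beta<1$ | $\widetilde\Theta(k)$ |

Our main upper bound (Theorem 1) holds on every network. For any $r\in[m,k]$, each of the $N$ agents makes $\widetilde O(k^2\sqrt{k/r})$ calls, and the network regret is

$$
\widetilde O\Big(Q\sqrt{rT(k\alpha_1/Q+m)}+Nk^2\Big).
$$

Up to logarithms, the leading term improves on Coop-FTPL by $\sqrt m$ when $r=k$, and by $\sqrt k$ when $r=m$. Our lower bound of $\Omega(mk)$ calls in total (Theorem 2) also holds on every network. For one agent and $m=\Theta(k)$, regret and oracle complexity are thus optimal simultaneously. A gap in the number of calls remains for $m\ll k$.

The algorithm runs mirror descent on the convex hull of a small pool of actions, and uses perturbed leaders only to enlarge the pool. This happens $\widetilde O(k)$ times. The difficulty is that the learner's behavior depends on the pool, so the pool cannot be treated as an independent sample. A uniform convergence bound over all linear losses would cost $k^3$ calls. We reach $k^2$ by showing that the part of the learner's behavior that depends on the pool is nearly sparse.

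## 2 Related work

The minimax regret of single-agent semi-bandits is of order $\sqrt{mkT}$ for $m\le k/2$. It is attained by Online Stochastic Mirror Descent (OSMD), which solves a convex program over $\mathrm{co}(\mathcal A)$ at every round (Audibert et al., 2014). Neu and Bartók (2016) obtain regret $\widetilde O(m\sqrt{kT})$ with $O(kT)$ oracle calls in expectation. With full information, the lazy leader of Kalai and Vempala (2005) needs only order $\sqrt T$ calls, because it rarely changes its action. Bandit learners with $\sqrt T$ regret must switch often (Dekel et al., 2014). Ours switches freely among a few stored actions.

To our knowledge, published bounds with polylogarithmically many calls under partial feedback concern stochastic losses. Ito et al. (2019) prove such a bound for stochastic linear bandits, while their adversarial algorithm makes a number of calls linear in $T$. Kim et al. (2025) attain regret $\widetilde O(\sqrt{mkT})$ in stochastic semi-bandits with $O(k\log\log T)$ calls. Theorem 2 shows that adversarial losses need polynomially more calls. Calls to approximation oracles are studied by Garber (2017) and Hazan et al. (2018). Lower bounds for oracle-based learning are proved by Hazan and Koren (2016), Aggarwal (2026) and Weibel et al. (2026). These concern unstructured expert classes or dimension-free guarantees, whereas ours comes from the need to explore.

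Cooperative adversarial bandits on graphs were analyzed by Cesa-Bianchi et al. (2019), and stochastic activations by Cesa-Bianchi et al. (2020). We use their graph inequality in the same way as Della Vecchia and Cesari.

Several other ingredients are borrowed. The loss estimator combines implicit exploration (Kocák et al., 2014) with the bonus of Exp3.P (Auer et al., 2002). Epochs are counted by a determinant, as in Abbasi-Yadkori et al. (2011). Randomly reweighting past losses is related to dropout perturbations (van Erven et al., 2014). Caching oracle answers appears in Braun et al. (2017). Lemma 5 adapts the random sparsification argument of Schapire et al. (1998).

## 3 Cooperative semi-bandit setting

We use the protocol of Della Vecchia and Cesari. The $N$ agents are the vertices of an undirected graph with independence number $\alpha_1$. The neighborhood $\mathcal N(v)$ includes $v$. The decision set $\mathcal A\subset\{0,1\}^k$ consists of vectors with at most $m$ ones. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^k$, where $T\ge2$. At each round $t$:

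1. Each agent $v$ is active independently with probability $q(v)$. Let $\mathcal S_t$ be the set of active agents.
2. Each $v\in\mathcal S_t$ plays some $x_t(v)\in\mathcal A$. Everyone in $\mathcal N(v)$ observes $x_t(i,v)\ell_t(i)$ for all $i$.
3. Each agent with an active agent in its neighborhood receives local information from its neighbors. We call such an agent *awake*.

We write $Q=\sum_v q(v)>0$. The network regret is

$$
R_T=\max_{u\in\mathcal A}\ \mathbb E\sum_{t=1}^T\sum_{v\in\mathcal S_t}\langle \ell_t,x_t(v)-u\rangle .
$$

The single-agent problem is the case $N=Q=1$. In our algorithm, the local information sent by $w$ is $q(w)\bar x_t(w)$, where $\bar x_t(w)$ is the mean of its current distribution over actions. Agents know $\alpha_1$, $Q$ and the activation probabilities of their neighbors.

An *oracle call* takes $y\in\mathbb R^k$ and returns a minimizer of $\langle y,a\rangle$ over $\mathcal A$, with ties broken by a fixed order on $\{0,1\}^k$. As in Coop-FTPL, $y$ may have entries of both signs. Algorithms learn about $\mathcal A$ only through the oracle, and must play feasible actions for every $\mathcal A$. We count calls, and treat arithmetic and convex programs over explicit lists of points as exact.

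## 4 Coop-Pool and upper bound

### 4.1 The Coop-Pool algorithm

Fix an agent $v$ with $q(v)>0$. It is awake with probability $\bar q(v)=1-\prod_{w\in\mathcal N(v)}(1-q(w))$, and it ignores all other rounds. Until Section 4.4 we condition on its set of awake rounds, let $t$ range over them, and drop $v$ from the notation. We write $\mathbb E_t$ for the expectation given everything that precedes round $t$.

Let $O_t(i)$ indicate that some active agent in $\mathcal N(v)$ plays component $i$. Its conditional mean is

$$
p_t(i)=\frac{1-\prod_{w\in\mathcal N(v)}\big(1-q(w)\bar x_t(i,w)\big)}{\bar q(v)}\ \ge\ \kappa\,\bar x_t(i),
\qquad \kappa=\frac{q(v)}{\bar q(v)}\le 1 .
$$

Given a learning rate $\eta\in[1/T,1/2]$, define componentwise

$$
\widehat\ell_t=\frac{\ell_tO_t}{p_t+\eta},\qquad b_t=\frac{\eta}{p_t+\eta},\qquad c_t=\widehat\ell_t-2b_t,\qquad \omega_t=b_t+\eta\,\widehat\ell_t^{\,2}.
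$$

We have $\mathbb E_t\widehat\ell_t=(1-b_t)\ell_t$ and $\eta\,\mathbb E_t\widehat\ell_t^{\,2}\le b_t$. It follows that

$$
\mathbb E_tc_t\ge\ell_t-3b_t,\qquad \mathbb E_t[c_t+\omega_t]\le\ell_t,\qquad \eta\,\mathbb E_tc_t^2\le3b_t,\qquad |\eta c_t|\le1. \tag{1}
$$

The remaining parameters are $r\in[m,k]$ and

$$
\iota=\log(4kT),\qquad \varepsilon=(4kT)^{-8},\qquad \gamma=\frac1{kT},
$$

$$
\sigma^2=\frac1{2\log(3/\varepsilon)},\qquad \rho=\frac{\sigma^2}4,\qquad P=\Big\lceil C_1k\sqrt{k/r}\;\iota^6\Big\rceil,
$$

where $C_1$ is a large absolute constant. The regularizer is $\psi(x)=\sum_i(x_i+\gamma)\log(x_i+\gamma)$, with Bregman divergence

$$
D(u,x)=\sum_i\Big[(u_i+\gamma)\log\frac{u_i+\gamma}{x_i+\gamma}-u_i+x_i\Big].
$$

We identify an affine function $f$ on $\mathbb R^k$ with its coefficient vector in $\mathbb R^{k+1}$, and write $\|f\|_{M^{-1}}^2=f^\top M^{-1}f$. Let $[z]_0^1=\min\{1,\max\{0,z\}\}$. For affine $h$ and $\Lambda$ with $\Lambda>0$ on $\mathcal A$, the *deficit* of $h$ is

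$$
\phi_\Lambda(h)=\max_{a\in\mathcal A}\big[-h(a)/\Lambda(a)\big]_0^1 .
$$

Algorithm 1 is the main loop. It uses the oracle only through Algorithm 2, which finds an action that nearly attains the deficit.

**Algorithm 1 (Coop-Pool).** Start with $F_0=0$, $M_0=\varepsilon^2I$, $B_0=(1/\eta,\dots,1/\eta)$ and an empty pool $\mathcal P$. Write $\Lambda_j(a)=r/\eta+\langle B_j,a\rangle$. While rounds remain, run epochs $j=1,2,\dots$ as follows.

1. Draw $P$ independent affine functions $H$ from the Gaussian law $\mu_{j-1}$ with mean $F_{j-1}$ and covariance $\sigma^2M_{j-1}$. For each one, add $\mathrm{Wit}(H,\Lambda_{j-1})$ to $\mathcal P$.
2. Set $x=y_j$ and $f_j=0$. Here $y_1$ is any element of $\mathcal P$.
3. While rounds remain and $\|f_j\|_{M_{j-1}^{-1}}<\rho$, process the next round $t$:
   - Set $\bar x_t=x$. If active, play a random element of $\mathcal P$ with mean $\bar x_t$. Compute $c_t$ and $\omega_t$.
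   - For $\lambda\in[0,1]$, define the mirror step $x^\lambda$ and its *residual* $g^\lambda$ by
   $$
   x^\lambda=\operatorname*{argmin}_{x'\in\mathrm{co}(\mathcal P)}\big\{\eta\lambda\langle c_t,x'\rangle+D(x',x)\big\},\qquad
   g^\lambda(u)=\Big\langle\lambda c_t+\frac{\nabla\psi(x^\lambda)-\nabla\psi(x)}\eta,\ u-x^\lambda\Big\rangle .
   $$
   - If $\|f_j+g^1\|_{M_{j-1}^{-1}}<\rho$, let $\lambda_t=1$. Otherwise choose $\lambda_t\in(0,1]$ with $\|f_j+g^{\lambda_t}\|_{M_{j-1}^{-1}}=\rho$.
   - Replace $f_j$ by $f_j+g^{\lambda_t}$ and $x$ by $x^{\lambda_t}$.
4. Let $z_j=x$, $\Delta_j=\nabla\psi(z_j)-\nabla\psi(y_j)$ and, componentwise, $J_j=\log\cosh(\Delta_j/2)$. With $I_j$ the set of rounds of the epoch, update
$$
y_{j+1}=\frac{y_j+z_j}2,\qquad B_j=B_{j-1}+\sum_{t\in I_j}\omega_t+\frac{J_j}\eta,
$$
$$
F_j=F_{j-1}+f_j,\qquad M_j=M_{j-1}+f_jf_j^\top .
$$

**Algorithm 2 (the witness $\mathrm{Wit}(h,\Lambda)$).** Let $A$ be the oracle's minimizer of $h$, and let $[\theta_-,\theta_+]=[0,1]$. While $\theta_+-\theta_->\varepsilon$, let $\theta$ be the midpoint and call the oracle to find a minimizer $a$ of $h+\theta\Lambda$. If the minimum is negative, set $A=a$ and $\theta_-=\theta$. Otherwise set $\theta_+=\theta$. At the end, return $A$.

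Algorithm 2 maintains $\theta_-\le[-h(A)/\Lambda(A)]_0^1\le\phi_\Lambda(h)\le\theta_+$. It therefore makes $O(\iota)$ calls and guarantees

$$
\phi_\Lambda(h)\le\big[-h(A)/\Lambda(A)\big]_0^1+\varepsilon. \tag{2}
$$

In Algorithm 1, the value $\lambda_t$ exists because $g^\lambda$ is continuous in $\lambda$ and $g^0=0$. By first-order optimality, each residual is nonnegative on the current pool. In particular, $f_j\ge0$ on the $P$ actions drawn at the start of epoch $j$.

**Lemma 1.** *The number $n$ of epochs is at most $T$ and is $O(k\iota^3)$. Moreover, $|F_n(u)|\le2k^2T^3$ for all $u\in\mathcal A$.*

*Proof.* Each epoch contains a round. The slope of a residual has entries of size at most $(1+\log(1+kT))/\eta\le2kT^2$. This gives the bound on $F_n$, and also $\operatorname{tr}M_n\le(4kT)^{O(1)}$. Hence $\log(\det M_n/\det M_0)=O(k\iota)$. Every epoch but the last multiplies the determinant by $1+\rho^2$, and $\rho^{-2}=O(\iota^2)$. ∎

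### 4.2 Reduction to a bound on the residuals

The usual analysis of OSMD discards the residuals, because they are nonnegative at the comparator. Our comparator may lie outside $\mathrm{co}(\mathcal P)$, so we keep them. The bonus in $c_t$ and the averaging in step 4 create negative regret, which pays for a total residual as low as $-\Lambda_n$.

**Lemma 2.** *For every $u\in\mathcal A$,*

$$
\mathbb E\sum_t\langle\ell_t,\bar x_t-u\rangle\le-\mathbb E\big[F_n(u)+\Lambda_n(u)\big]+6\,\mathbb E\sum_t\langle b_t,\bar x_t\rangle+O\Big(\frac{r\iota}\eta+\frac{k^2\iota^3}\kappa\Big).
$$

*Proof.* Consider a step from $x=\bar x_t$ to $x^+$, with loss $c=\lambda_tc_t$ and residual $g$. The three-point identity gives

$$
\langle c,x-u\rangle=-g(u)+\frac{D(u,x)-D(u,x^+)}\eta+\Big(\langle c,x-x^+\rangle-\frac{D(x^+,x)}\eta\Big).
$$

Maximizing the last bracket over $x^+\in(-\gamma,\infty)^k$ bounds it by

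$$
\frac1\eta\sum_i(x_i+\gamma)\big(e^{-\eta c_i}-1+\eta c_i\big)\le\eta\langle \bar x_t+\gamma,c_t^2\rangle .
$$

Over epoch $j$, the divergences telescope to $D(u,y_j)-D(u,z_j)$. Since $J_j=\log\big((y_{j+1}+\gamma)/\sqrt{(y_j+\gamma)(z_j+\gamma)}\big)$, we have

$$
D(u,y_j)-D(u,z_j)=2\big(D(u,y_j)-D(u,y_{j+1})\big)-2\langle J_j,u+\gamma\rangle .
$$

The right side telescopes over $j$. Also $J_j\ge0$ and $D(u,y_1)=O(m\iota)$.

At most $n$ rounds have $\lambda_t<1$. In each of them, $(1-\lambda_t)\langle c_t,\bar x_t-u\rangle\le\langle\widehat\ell_t,\bar x_t\rangle+2m\le3k/\kappa$. Therefore

$$
\sum_t\langle c_t,\bar x_t-u\rangle\le-F_n(u)-\frac2\eta\sum_j\langle J_j,u\rangle+\eta\sum_t\langle\bar x_t+\gamma,c_t^2\rangle+O\Big(\frac{m\iota}\eta+\frac{kn}\kappa\Big).
$$

The definition of $\Lambda_n$ gives

$$
0\le-\Lambda_n(u)+\frac{2r}\eta+\sum_t\langle\omega_t,u\rangle+\frac1\eta\sum_j\langle J_j,u\rangle .
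$$

Add the two inequalities and move $\sum_t\langle\omega_t,u\rangle$ to the left. The claim follows by taking expectations and using (1), Lemma 1 and $\gamma kT=1$. ∎

### 4.3 A randomized certificate

It remains to show that $F_n\ge-\Lambda_n$ on all of $\mathcal A$, although each $f_j$ is only known to be nonnegative on the pool. We need one fact about Gaussian laws, proved in Appendix A.

**Lemma 3.** *Let $H$ be Gaussian with covariance $\sigma^2M$, and let $\|f\|_{M^{-1}}\le\rho$. For every $w\in[0,2]$ and every measurable $G$ with values in $[0,1]$,*

$$
\mathbb E\,G(H+wf)\le e\,\mathbb E\,G(H)+\varepsilon .
$$

*If $W$ is Gaussian with mean $1$ and variance $\sigma^2$, then $\mathbb E\big[(1+|W|)\,\mathbb I\{W\notin[0,2]\}\big]\le\varepsilon$.*

Let $\nu_j$ be the law of the actions drawn in step 1 of epoch $j$. Define

$$
\mathrm{err}_j=\mathbb E_{a\sim\nu_j}\big[-f_j(a)/\Lambda_{j-1}(a)\big]_0^1 .
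$$

The next lemma turns a bound on these averages into a bound for every action.

**Lemma 4.** *On any run with $\sum_j\mathrm{err}_j\le1/20$, we have $F_n(u)>-\Lambda_n(u)$ for all $u\in\mathcal A$.*

*Proof.* Fix the run. Draw $H_0\sim\mu_0$ and independent Gaussians $W_j$ with mean $1$ and variance $\sigma^2$. Set $H_j=H_{j-1}+W_jf_j$, so that $H_j\sim\mu_j$. Let $\Psi_j=\mathbb E\,\phi_{\Lambda_j}(H_j)$. Since $\Lambda_0\ge1$, we have $\Psi_0\le(k+1)\varepsilon$.

Write $\Lambda=\Lambda_{j-1}$ and $A=\mathrm{Wit}(H_j,\Lambda)$. Suppose that $W_j\in[0,2]$. Using $\Lambda_j\ge\Lambda$, then (2), and then the subadditivity of $[\cdot]_0^1$, we get

$$
\phi_{\Lambda_j}(H_j)\le\Big[\frac{-H_{j-1}(A)-W_jf_j(A)}{\Lambda(A)}\Big]_0^1+\varepsilon\le\phi_\Lambda(H_{j-1})+2\Big[\frac{-f_j(A)}{\Lambda(A)}\Big]_0^1+\varepsilon .
$$

The last bracket is a function of $H_j$. The same function of $H_{j-1}$ has mean $\mathrm{err}_j$. Lemma 3, applied conditionally on $W_j$, therefore gives

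$$
\Psi_j\le\Psi_{j-1}+2e\,\mathrm{err}_j+4\varepsilon .
$$

Summing over $j$ yields $\Psi_n\le e/10+(k+1+4T)\varepsilon<1/2$.

If $F_n(u)\le-\Lambda_n(u)$ for some $u$, then $H_n(u)\le-\Lambda_n(u)$ with probability at least $1/2$, by the symmetry of the Gaussian law. This would force $\Psi_n\ge1/2$. ∎

To bound $\mathrm{err}_j$, we must allow for the dependence of $f_j$ on the sample. The following lemma charges only for the distance between the slope $\nabla f_j$ and a small family of vectors fixed in advance. Its proof is in Appendix B.

**Lemma 5.** *Fix a law $\nu$ on $\mathcal A$, a function $\Lambda>0$ on $\mathcal A$, and a finite set $\mathcal D\subset\mathbb R^k$. Fix weights $w_i>0$ with $\sum_ia_iw_i^2\le\Lambda(a)^2$ for all $a\in\mathcal A$. Draw $P\ge2$ independent actions from $\nu$, and let $L=\log(16Pk|\mathcal D|/\varepsilon)$. With probability at least $1-\varepsilon$, every affine $f$ that is nonnegative on the sample and every $\delta\in\mathcal D$ satisfy*

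$$
\mathbb E_{a\sim\nu}\Big[\frac{-f(a)}{\Lambda(a)}\Big]_0^1\le\frac{CL^3}P\Big(1+\sum_{i=1}^k\min\Big\{1,\frac{|\nabla f(i)-\delta(i)|}{w_i}\Big\}\Big),
$$

*where $C$ is an absolute constant.*

We compare $\nabla f_j$ with the true loss of the epoch, $\delta_j=\sum_{t\in I_j}\ell_t$. Define

$$
w_j=\sqrt{B_{j-1}(B_{j-1}+r/\eta)},\qquad \chi_j=\sum_{i=1}^k\min\Big\{1,\frac{|\nabla f_j(i)-\delta_j(i)|}{w_j(i)}\Big\}.
$$

The difference $\nabla f_j-\delta_j$ comes from estimation noise, bonuses and the movement of the iterate. The update of $B_j$ records all three. A component can therefore deviate much only by increasing its own scale, and this cannot happen often. Appendix C proves the resulting bound.

**Lemma 6.** *With probability at least $1-\varepsilon$, $\ \sum_{j=1}^n\chi_j=O\big(k\sqrt{k/r}\;\iota^3\big)$.*

For $r=k$, this says that $\chi_j$ is polylogarithmic on average, although it could a priori be as large as $k$.

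### 4.4 Analysis

Let $\eta_0=\sqrt{rQ/(T(k\alpha_1+mQ))}$. Agent $v$ runs Algorithm 1 with $\eta=\eta_0/\bar q(v)$. In the two degenerate cases $\eta_0<1/T$ and $\eta_0/\bar q(v)>1/2$, it instead obtains one action from the oracle and always plays it.

**Theorem 1.** *For every $r\in[m,k]$, each agent makes $O\big(k^2\sqrt{k/r}\;\iota^{10}\big)$ oracle calls on every run, and*

$$
R_T=O\Big(\iota\,Q\sqrt{rT\big(k\alpha_1/Q+m\big)}+Nk^2\iota^3\Big).
$$

*Proof.* An agent makes $O(nP\iota)$ calls, so the first claim follows from Lemma 1. If $\eta_0<1/T$, the regret bound exceeds the trivial bound $mQT$. Assume from now on that $\eta_0\ge1/T$.

Fix an agent that runs Algorithm 1. When epoch $j$ starts, $\nu_j$, $\Lambda_{j-1}$ and $w_j$ are already determined. Because the losses are oblivious, so is a set $\mathcal D$ of at most $T$ possible values of $\delta_j$, one for each possible last round. Moreover,

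$$
\sum_ia_iw_j(i)^2\le\langle B_{j-1},a\rangle^2+\frac r\eta\langle B_{j-1},a\rangle\le\Lambda_{j-1}(a)^2 .
$$

Apply Lemma 5 conditionally at the start of each epoch, and combine it with Lemmas 1 and 6. With probability at least $1-2T\varepsilon$,

$$
\sum_j\mathrm{err}_j\le\frac{C\log^3(16PkT/\varepsilon)}P\Big(n+\sum_j\chi_j\Big)\le\frac1{20},
$$

provided $C_1$ is large enough. On this event, Lemma 4 gives $F_n(u)+\Lambda_n(u)>0$. Off this event, $F_n(u)\ge-2k^2T^3$. Hence $-\mathbb E[F_n(u)+\Lambda_n(u)]\le1$.

We now remove the conditioning on the awake rounds. Write

$$
\pi_t(i,v)=1-\prod_{w\in\mathcal N(v)}\big(1-q(w)\bar x_t(i,w)\big),
$$

so that $b_t(i)=\eta_0/(\pi_t(i,v)+\eta_0)$. Independently of the past, $v$ is awake with probability $\bar q(v)$, and is then active with probability $\kappa$. Multiplying Lemma 2 by $\kappa$ shows that its contribution to the regret against $u$ is at most

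$$
6\eta_0\,\mathbb E\sum_{t=1}^T\sum_{i=1}^k\frac{q(v)\bar x_t(i,v)}{\pi_t(i,v)+\eta_0}+O\Big(\frac{q(v)r\iota}{\eta_0}+k^2\iota^3\Big). \tag{3}
$$

This bound also holds for an agent with $\bar q(v)<2\eta_0$. In that case $\pi_t(i,v)<2\eta_0$, so the first term of (3) already covers its whole loss.

Finally, we use the following inequality (Cesa-Bianchi et al., 2019; Della Vecchia and Cesari, 2021, Lemma 6). For all numbers $s(v)\in[0,1]$,

$$
\sum_{v:\,s(v)>0}\frac{s(v)}{1-\prod_{w\in\mathcal N(v)}(1-s(w))}\le\frac{\alpha_1+\sum_vs(v)}{1-e^{-1}} .
$$

Take $s(v)=q(v)\bar x_t(i,v)$ and sum (3) over $v$. This gives

$$
R_T=O\Big(\eta_0T(k\alpha_1+mQ)+\frac{Qr\iota}{\eta_0}+Nk^2\iota^3\Big).
$$

Substituting $\eta_0$ completes the proof. ∎

Consider one agent and $T\ge k^2$. The choice $r=k$ gives regret $\widetilde O(k\sqrt T)$ with $\widetilde O(k^2)$ calls. This regret is minimax over subsets of $\{0,1\}^k$, up to logarithms. The choice $r=m$ gives regret $\widetilde O(\sqrt{mkT}+k^2)$.

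## 5 Lower bound

We split the horizon into $m-1$ phases and hide a bit string that is revealed one bit per phase. In each phase the learner must monitor $\Omega(k)$ arms. Monitoring an arm is affordable only with an action that agrees with all the bits revealed so far. Each new bit spoils half of the stored actions on average, so the learner must keep finding new ones.

**Theorem 2.** *Fix any network and any activation probabilities. Let $2\le m\le k/4$, $T\ge m$ and $QT\ge8m^2k$. There is a decision set with the following property. If an algorithm guarantees*

$$
R_T\le R:=\tfrac1{64}\,(k/m)^{1/3}(QT)^{2/3}
$$

*on all loss sequences, then on some loss sequence the agents make at least $mk/16$ oracle calls in total, in expectation. This holds even if communication is unrestricted.*

*Proof.* First, an algorithm can only play actions that the oracle has returned. Otherwise, with positive probability it plays some $a$ that no call has returned so far. The same run then occurs on $\mathcal A\setminus\{a\}$, where $a$ is infeasible. It thus suffices to count the distinct actions played.

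*The instance.* Let $h=m-1$ and $K=k-2h\ge k/2$. There are $2h$ components indexed by $\{1,\dots,h\}\times\{0,1\}$, and $K$ further components called arms. For $s\in\{0,1\}^h$ and an arm $i$, the action $(s,i)$ consists of the components $(1,s_1),\dots,(h,s_h)$ and the arm $i$.

There are $h$ phases of $\tau=\lfloor T/h\rfloor\ge T/(2h)$ rounds each. Any remaining rounds have zero loss. Draw $\vartheta\in\{0,1\}^h$ uniformly. In phase $j$, the component $(l,b)$ has loss $1$ if $l\le j$ and $b\ne\vartheta_l$, and loss $0$ otherwise. A play of $(s,i)$ in phase $j$ is *consistent* if $s_l=\vartheta_l$ for all $l\le j$.

Under $\mathbb P_0$, all arm losses are independent Bernoulli variables with mean $1/2$. Under $\mathbb P_{j,i}$, the mean of arm $i$ during phase $j$ is lowered to $1/2-\Delta$, where

$$
\Delta=\frac{16R}{Q\tau}\le\frac{32hR}{QT}\le\frac14 .
$$

These laws are mixtures of oblivious sequences. Under each of them, the expected regret against any action $(\vartheta,i)$ is therefore at most $R$.

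*Every arm must be monitored in every phase.* Let $E_{j,i}$ be the event that phase $j$ contains a consistent play with arm $i$. Under $\mathbb P_{j,i}$, every play has nonnegative conditional expected regret against $(\vartheta,i)$. Outside $E_{j,i}$, every play of phase $j$ has conditional expected regret at least $\Delta$.

The number of plays in a phase has mean $Q\tau\ge32$ and variance at most $Q\tau$. By Chebyshev's inequality, it falls below $Q\tau/2$ with probability at most $1/8$. Hence

$$
\mathbb P_{j,i}(E_{j,i}^c)\le\frac18+\frac{R}{\Delta Q\tau/2}=\frac14 .
$$

Let $U_{j,i}$ count the inconsistent plays with arm $i$ in phase $j$. Each has conditional expected regret at least $1$ under $\mathbb P_0$, so $\sum_{j,i}\mathbb E_0U_{j,i}\le R$.

Consider the joint history of all agents, together with $\vartheta$. Stop it just before the feedback of the first consistent play with arm $i$ in phase $j$, or at the end of that phase if there is none. The stopped history determines $E_{j,i}$, and it observes the modified losses only through inconsistent plays. The Kullback–Leibler divergence between Bernoulli laws with means $1/2$ and $1/2-\Delta$ is at most $4\Delta^2$. By the chain rule and Pinsker's inequality,

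$$
\mathbb P_0(E_{j,i})\ge\frac34-\sqrt{2\Delta^2\,\mathbb E_0U_{j,i}} .
$$

Averaging over the $hK$ pairs and using Jensen's inequality gives

$$
\frac1{hK}\sum_{j,i}\mathbb P_0(E_{j,i})\ge\frac34-\sqrt{\frac{2\Delta^2R}{hK}}\ge\frac34-\sqrt{\frac{2048\,hR^3}{K(QT)^2}}\ge\frac12 .
$$

*Each action serves few phases.* The event that a given action is first played in phase $j$ is independent of $\vartheta_{j+1},\dots,\vartheta_h$. Given this event, the action is consistent in phase $j+l$ with probability at most $2^{-l}$. Each action has a single arm, so in expectation it accounts for at most two of the events $E_{j',i}$. The expected number of distinct actions under $\mathbb P_0$ is thus at least $hK/4\ge mk/16$. Some loss sequence attains this average. ∎

The exponent $2/3$ in Theorem 2 cannot be increased, as the next result shows. Its proof is in Appendix D.

**Theorem 3.** *A single agent can guarantee regret $\widetilde O\big((mkT)^{2/3}\big)$ with $\widetilde O(k)$ oracle calls.*

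Say that a single-agent algorithm has *exponent* $\beta$ if its regret is $\widetilde O(\mathrm{poly}(k)\,T^\beta)$ on every $\mathcal A\subset\{0,1\}^k$.

**Corollary 1.** *The worst-case number of calls needed for exponent $\beta$ is $\widetilde\Theta(k^2)$ if $1/2\le\beta<2/3$, and $\widetilde\Theta(k)$ if $2/3\le\beta<1$. The lower bounds hold once $T$ exceeds a polynomial in $k$ that depends on the regret guarantee.*

*Proof.* The upper bounds are Theorem 1 with $r=k$, and Theorem 3. For $\beta<2/3$, apply Theorem 2 with $m=\lfloor k/4\rfloor$.

For $\beta<1$, let $\mathcal A$ consist of the $k$ unit vectors, and take $T$ so large that the regret is at most $T/2$. If component $i$ always has loss $0$ and the others have loss $1$, then $i$ must be played at some point with probability at least $1/2$. Until its first play, this instance looks like the one in which all losses equal $1$. On that instance, at least $k/2$ distinct actions are therefore played in expectation. ∎

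## 6 Conclusions and open problems

In adversarial semi-bandits, the number of solver calls need only grow polylogarithmically with the horizon. In the worst case it is quadratic in the dimension for every regret exponent below $2/3$, and linear from $2/3$ on. The quadratic budget already suffices for the minimax regret $\widetilde O(k\sqrt T)$.

Three questions remain. First, for $m\ll k$, our bounds on the number of calls needed for regret $\widetilde O(\sqrt{mkT})$ are $\Omega(mk)$ and $\widetilde O(k^2\sqrt{k/m})$, and we do not know the right order. Second, Theorem 1 counts calls per agent while Theorem 2 counts them over the network, so it is open how much agents can save by sharing their pools. Third, we have not optimized the logarithmic factors, which would have to be much smaller in a practical algorithm.

## Appendix A. Proof of Lemma 3

Let $\zeta$ be a standard Gaussian. For $z\ge0$, both $\mathbb P(|\zeta|>z)$ and $\mathbb E[|\zeta|\,\mathbb I\{|\zeta|>z\}]$ are at most $e^{-z^2/2}$. At $z=1/\sigma$ this equals $\varepsilon/3$. Writing $W=1+\sigma\zeta$ and using $1+|W|\le2+|\zeta|$ proves the second claim.

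For the first claim, let $s=w\|f\|_{M^{-1}}/\sigma\le\sigma/2$. Consider the density of $H+wf$ divided by that of $H$. Evaluated at $H+wf$, this ratio has the law of $\exp(s\zeta+s^2/2)$, which is at most $e$ unless $\zeta>1/\sigma$. The region where the ratio is at most $e$ contributes at most $e\,\mathbb E\,G(H)$. The rest contributes at most $\varepsilon$. ∎

## Appendix B. Proof of Lemma 5

We use the net theorem of Blumer et al. (1989). For a class of sets of VC dimension at most $d$, with probability at least $1-\beta$, every set that misses $P$ independent samples has measure $O\big((d\log P+\log(1/\beta))/P\big)$. We also use the standard fact that the sets $\{g<0\}$, for $g$ in a $d$-dimensional space of functions, have VC dimension at most $d$.

For $\delta\in\mathcal D$ and $U\subset\{1,\dots,k\}$, let $V_{\delta,U}$ be the span of the functions $1$, $\Lambda$, $\langle\delta,\cdot\rangle$ and the coordinates in $U$. Its dimension is at most $|U|+3$. Apply the net theorem to it with $\beta=\varepsilon/(|\mathcal D|(k+1)^{|U|+1})$. These values of $\beta$ sum to at most $\varepsilon$. So, with probability at least $1-\varepsilon$, for all $\delta$, all $U$ and all $g\in V_{\delta,U}$ that are nonnegative on the sample,

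$$
\nu(g<0)=O\big((|U|+1)L/P\big). \tag{4}
$$

Fix a sample with this property, and fix $f$ and $\delta$ as in the lemma. Let $d=\nabla f-\delta$ and $\chi=\sum_i\min\{1,|d_i|/w_i\}$. Fix $\theta\in(0,1]$ and set $h_i=\theta w_i/\sqrt{2L}$.

We round $d$ to a sparse vector $d'$, independently across components. If $|d_i|\ge h_i$, let $d_i'=d_i$. Otherwise let $d_i'=\operatorname{sign}(d_i)h_i$ with probability $|d_i|/h_i$, and $d_i'=0$ with the remaining probability. Then $\mathbb E\,d'=d$, and the support $U$ of $d'$ has expected size at most $\sqrt{2L}\,\chi/\theta$.

Call an action $a$ *distorted* if $|\langle d'-d,a\rangle|>\theta\Lambda(a)/2$. Since $\sum_ia_ih_i^2\le\theta^2\Lambda(a)^2/(2L)$, Hoeffding's inequality shows that each $a$ is distorted with probability at most $2e^{-L}\le1/(8P)$. By a union bound and Markov's inequality, the following hold together with probability at least $1-\frac18-\frac18-\frac12>0$:

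- no sampled action is distorted;
- the distorted actions have $\nu$-measure at most $1/P$;
- $|U|\le2\sqrt{2L}\,\chi/\theta$.

Fix such a $d'$, and let $g=f+\langle d'-d,\cdot\rangle+\theta\Lambda/2$. Then $g\in V_{\delta,U}$, and $g$ is nonnegative on the sample. It is negative at every undistorted $a$ with $f(a)<-\theta\Lambda(a)$. By (4),

$$
\nu(f<-\theta\Lambda)=O\Big(\frac LP+\frac{L^{3/2}\chi}{P\theta}\Big).
$$

Finally, $\mathbb E_\nu[-f/\Lambda]_0^1\le\frac1P+\int_{1/P}^1\nu(f<-\theta\Lambda)\,d\theta$. Since $\log P\le L$, the lemma follows. ∎

## Appendix C. Proof of Lemma 6

Fix a component $i$ and drop it from the notation. For an interval $I$ of rounds, let $V_I=\sum_{t\in I}\omega_t/\eta$. Then $V_I\in[1/2,2T^3]$ and $V_I\ge\sum_{t\in I}(\widehat\ell_t^{\,2}+\mathbb E_t\widehat\ell_t^{\,2})$.

For $x\ge0$ we have $e^{x-x^2/2}\le1+x$ and $e^{-x}\le1-x+x^2/2$. So, for every $s>0$, both

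$$
\exp\Big(s(\widehat\ell_t-\mathbb E_t\widehat\ell_t)-\tfrac{s^2}2\widehat\ell_t^{\,2}\Big)
\quad\text{and}\quad
\exp\Big(s(\mathbb E_t\widehat\ell_t-\widehat\ell_t)-\tfrac{s^2}2\mathbb E_t\widehat\ell_t^{\,2}\Big)
$$

have conditional mean at most $1$. Multiply over $t\in I$ and apply Markov's inequality. Take a union bound over components, intervals and $s\in\{1,1/2,\dots,1/(2T^2)\}$. With probability at least $1-\varepsilon$, all the sums $\sum_{t\in I}(\widehat\ell_t-\mathbb E_t\widehat\ell_t)$ are at most $sV_I/2+O(\iota)/s$ in absolute value. Choosing $s=1/\lceil\sqrt{V_I}\rceil$ gives

$$
\Big|\sum_{t\in I}(\widehat\ell_t-\mathbb E_t\widehat\ell_t)\Big|=O\big(\iota\sqrt{V_I}\big). \tag{5}
$$

We work on this event. Let $t'$ be the last round of epoch $j$. The gradients of $\psi$ telescope within the epoch, so

$$
\nabla f_j-\delta_j=\sum_{t\in I_j}(\widehat\ell_t-\mathbb E_t\widehat\ell_t)-\sum_{t\in I_j}(\ell_t+2)b_t-(1-\lambda_{t'})c_{t'}+\frac{\Delta_j}\eta .
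$$

Let $G_j=B_j-B_{j-1}$. We bound the absolute values of the four terms in turn.

- The first is $O(\iota\sqrt{G_j/\eta})$, by (5).
- The second is at most $3G_j$.
- The third is at most $\widehat\ell_{t'}+2b_{t'}\le\sqrt{G_j/\eta}+2G_j$.
- The fourth is at most $2G_j+2\sqrt{2G_j/\eta}$. Indeed, $J_j\le\eta G_j$ and
$$
|\Delta_j|/2=\operatorname{arccosh}(e^{J_j})=J_j+\log\big(1+\sqrt{1-e^{-2J_j}}\big)\le J_j+\sqrt{2J_j}.
$$

Let $\xi_j=\min\{1,G_j/B_{j-1}\}$. Since $w_j\ge\max\{B_{j-1},\sqrt{rB_{j-1}/\eta}\}$, we obtain

$$
\min\Big\{1,\frac{|\nabla f_j-\delta_j|}{w_j}\Big\}=O\big(\xi_j+\iota\sqrt{\xi_j/r}\big).
$$

Next, $\xi_j\le\log_2(B_j/B_{j-1})$, and $B_n/B_0\le1+2T+T\log(1+kT)$. Hence $\sum_j\xi_j=O(\iota)$. By the Cauchy–Schwarz inequality and Lemma 1, $\sum_j\sqrt{\xi_j}=O(\sqrt{n\iota})=O(\sqrt k\,\iota^2)$. Each of the $k$ components thus contributes $O(\sqrt{k/r}\,\iota^3)$ to $\sum_j\chi_j$. ∎

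## Appendix D. Proof of Theorem 3

If $mT\le k^2$, any fixed action has regret at most $mT\le(mkT)^{2/3}$. Otherwise let $\pi=(k^2/(mT))^{1/3}<1$.

*The algorithm.* Use $k$ calls to find, for each $i$, an action $a^{(i)}$ that maximizes the $i$-th component. At each round, explore with probability $\pi$: draw $i$ uniformly, play $a^{(i)}$, and let $\widehat\ell_t$ have $i$-th entry $(k/\pi)\,a^{(i)}_i\ell_t(i)$ and all other entries zero. On the other rounds, let $\widehat\ell_t=0$. For each $a\in\mathcal A$, the estimate $\langle\widehat\ell_t,a\rangle$ is unbiased, lies in $[0,k/\pi]$, and has second moment at most $mk/\pi$.

Define the epochs, $f_j$, $F_j$, $M_j$ and $\mu_j$ as in Algorithm 1, but with $g^\lambda=\lambda\langle\widehat\ell_t,\cdot\rangle$. The proof of Lemma 1 again gives $n=O(k\iota^3)$. At the start of epoch $j$, form a new pool $\mathcal P_j$ from the minimizers of $P'=\lceil12\log(1/\varepsilon)\rceil$ independent draws from $\mu_{j-1}$. During the epoch, run exponential weights over $\mathcal P_j$ on the estimated losses, with rate $\eta'=\sqrt{\pi/(mT)}$, and follow it when not exploring. The number of calls is $k+nP'=\widetilde O(k)$.

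*The pools compete with every action.* The estimates do not depend on the pools, so we may condition on all of them. This fixes $f_1,\dots,f_n$, whose values on $\mathcal A$ lie in $[0,kT^2]$. We claim that for every $u\in\mathcal A$,

$$
\sum_j\mathbb E\min_{a\in\mathcal P_j}f_j(a)\le F_n(u)+1. \tag{6}
$$

Define $H_j$ and $W_j$ as in the proof of Lemma 4, and let $A_j$ be the oracle's minimizer of $H_j$. Then $W_jf_j(A_j)\le\min_{\mathcal A}H_j-\min_{\mathcal A}H_{j-1}$. Summing and taking expectations gives

$$
\sum_j\mathbb E[W_jf_j(A_j)]\le F_n(u)+(k+1)\varepsilon .
$$

Fix $x\ge0$, and let $p=\mathbb P(f_j(A_{j-1})\le x)$. The minimum of $f_j$ over $\mathcal P_j$ exceeds $x$ with probability $(1-p)^{P'}$. This is at most $1-6p$ if $p\le1/12$, and at most $\varepsilon$ otherwise. On the other hand, Lemma 3 and $\mathbb E\,W_j=1$ give

$$
\mathbb E\big[W_j\,\mathbb I\{f_j(A_j)>x\}\big]\ge\max\{1-2ep-3\varepsilon,\,-\varepsilon\}\ge(1-p)^{P'}-3\varepsilon .
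$$

Integrating over $x\in[0,kT^2]$ and summing over $j$ proves (6).

*The regret.* The estimated loss of an action $a$ during epoch $j$ is at most $f_j(a)+k/\pi$, and $F_n(u)\le\sum_t\langle\widehat\ell_t,u\rangle$. On nonnegative losses, exponential weights has regret at most $\log(P')/\eta'$ plus $\eta'$ times the sum of its mean squared losses. Exploration costs at most $\pi mT$. Together with (6), this gives

$$
R_T\le\pi mT+\mathbb E[n]\Big(\frac{\log P'}{\eta'}+\frac k\pi\Big)+\frac{\eta'mkT}\pi+1=\widetilde O\big((mkT)^{2/3}\big). \qquad ∎
$$
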